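# The exact uniform rate and the best if-part shape for single-input fuzzy systems built on random samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-input center-average fuzzy systems whose $k$ rules come from exact values of a function at independent random points with a continuous positive density. Each membership function may depend on the sample only through its own center. We prove that no such system approximates a nonconstant continuous function uniformly at the almost sure rate $o(\log k/k)$. For $C^1$ functions, sufficiently decaying even kernels and widths of order $\log k/k$ above the covering threshold, we find the almost sure limit of the normalized error. For $C^1$ functions we also find the best constant, $\kappa\approx0.335$, among local membership functions, and an explicit shape whose truncations approach it.

## 1. Introduction

The simplest way to build a fuzzy system from numerical data is to turn each observation $(x_i,f(x_i))$ into one IF–THEN rule. The designer then chooses only the shape and width of the if-part sets. How much the shape matters is a familiar question in fuzzy approximation (see [2]).

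Long [1] studied these systems for random inputs and kernel-shaped sets. For uniformly distributed inputs and a generalized Lipschitz condition of order $\alpha\le2$, his main estimate gives the almost sure uniform rate $(\log k/k)^{\alpha/(2+2\alpha)}$. He also discusses saturation, but gives no lower bound.

The same formula is known as the Nadaraya–Watson estimator and as the scaled Shepard operator. In one variable, Gao, Hu, Sun and Zhou [3] obtain the mean uniform rate $k^{-\alpha/(2\alpha+1)}(\log k)^{1/2}$ for $\alpha\le1$. The bound of Bae and Polonik [4, Corollary 3.7] gives $(\log k/k)^{2/3}$ for the Gaussian kernel and $C^2$ functions on a closed curve. Senger, Sun and Wu [5] prove a Jackson inequality for quasi-uniform nodes, and saturation of Shepard operators on deterministic nodes is studied in [6].

For compactly supported kernels that are positive near the origin, the upper bound $O(\omega(f,\log k/k))$ already follows from the size of the largest gap in the sample [7]. We do not claim that order as new. Gaps do not give a matching lower bound for smooth functions, since other estimators reach $(\log k/k)^\alpha$ for $\alpha>1$ [8].

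To our knowledge, three questions have remained open: (1) can any membership functions do better than $\log k/k$; (2) what is the exact error of a given kernel; (3) which shape is best? Let $h$ be the input density, assumed continuous and positive, and let each membership function depend on the sample only through its own center. We prove the following.

1. For all such membership functions and every continuous $f$,
$$\limsup_{k\to\infty}\frac{k}{\log k}\|F_k-f\|_\infty\ge\kappa(\max f-\min f)\quad\text{(a.s.)},$$
where $\kappa\approx0.335$ is given by (3) below. If near rules fire at least as strongly as distant ones (Definition 1) and $f\in C^1$, the right side improves to $\kappa\|f'/h\|_\infty$.
2. For $f\in C^1$, under assumption (K) on the kernel and its width, the normalized error converges almost surely to an explicit limit.
3. The constant $\kappa$ is sharp. It is approached by flat-topped sets with low tails proportional to $|u|^{-1}\operatorname{artanh}(1/|u|)$. For uniform inputs and under (K), this limiting shape is unique, and log-concave kernels stay bounded away from $\kappa$.

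Section 2 fixes notation and solves an extremal problem. Section 3 treats sums over short windows and the approximation property. The main results are in Section 4, examples in Section 5 and conclusions in Section 6.

## 2. Preliminaries

After an affine change of variable, the input space is $U=[0,1]$. The inputs $x_1,x_2,\dots$ are independent, with a continuous density $h>0$ on $U$. We write $H$ both for their law and for its distribution function. Put $\ell_k=\log k/k$, and let $|A|$ denote Lebesgue measure.

The rules are "IF $x$ is $A_i$ THEN $y=f(x_i)$", $i\le k$. The set $A_i$ has membership function $K_k(\cdot,x_i)$, where $K_k:U^2\to[0,\infty)$ is any nonrandom Borel function. In particular, $K_k$ may depend on $f$ and $h$. The system and its error are
$$F_k(x)=\frac{\sum_{i\le k}K_k(x,x_i)f(x_i)}{\sum_{i\le k}K_k(x,x_i)},\qquad e_k(f)=\sup_{x\in U}|F_k(x)-f(x)|,\tag{1}$$
with $F_k(x)=0$ when no rule fires. The kernel systems of [1] are the case
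$$K_k(x,u)=\chi\big((x-u)/\sigma_k\big).\tag{2}$$

**Definition 1.** The family $(K_k)$ is *local* if for every $r>0$ there is $r'\in(0,r]$ such that, for all large $k$,
$$K_k(x,u)\ge K_k(x,v)\quad\text{whenever } |u-x|\le r',\ |v-x|>r.$$

Families whose supports shrink to the diagonal are local. So is (2) for any even $\chi$ that is nonincreasing on $[0,\infty)$, with any widths, even if $\chi$ changes with $k$.

**Definition 2.** Let $\mathcal R$ be the class of Borel, almost everywhere continuous functions $z$ on $\mathbb R$ with
$$\|z\|_{\mathcal R}:=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|z|<\infty.$$
A kernel $\chi\ge0$ is *admissible* if it is even, $\int\chi>0$ and $(1+|u|)\chi(u)\in\mathcal R$.

The upper bounds use the following assumption. The general lower bounds do not.

**(K)** The system has the form (2), $\chi$ is admissible, $\sigma_k/\ell_k\to c\in(0,\infty)$, and $c\,(\min h)\,|\{\chi>0\}|>1$.

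The last inequality is automatic for strictly positive kernels.

We write $\omega(f,\delta)$ for the modulus of continuity on $U$. A continuous $f$ belongs to $\mathrm{Lip}^*(\alpha)$ if $f(x+\delta)+f(x-\delta)-2f(x)=O(\delta^\alpha)$ uniformly for $x\pm\delta\in U$.

The extremal objects are as follows. For $|u|>1$ put
$$\chi_*(u)=\frac1{2|u|}\log\frac{|u|+1}{|u|-1},\qquad\rho_*(u)=e^{(u-1)\chi_*(u)}.$$
For $|u|\le1$ put $\chi_*(u)=\infty$ and $\rho_*(u)=0$. Set
$$\Lambda=2+2\int_0^1\frac{1-(1+s)^{-(1+s)/2}(1-s)^{-(1-s)/2}}{s^2}\,ds,\qquad\kappa=\frac1\Lambda.\tag{3}$$
Finally, let
$$\phi(r)=r\log r-r+1,\qquad G(u,w)=1-e^{-w}\cosh(uw),\qquad G_*(u)=\sup_{w\ge0}G(u,w).$$

**Lemma 1.** *For $|u|<1$, the function $G(u,\cdot)$ increases strictly from $0$ to $1$. For $|u|>1$, it increases strictly on $[0,\chi_*(u)]$ and decreases strictly afterwards. Moreover,*
$$(u-1)\rho_*(u)=(u+1)\rho_*(-u),\qquad\int_{\mathbb R}G_*=\int_{\mathbb R}\phi(\rho_*)=\Lambda.\tag{4}$$

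**Proof.** The monotonicity follows from $\partial_wG=e^{-w}\cosh(uw)(1-u\tanh(uw))$. For $s=1/|u|<1$ we get
$$G_*(u)=1-(1-s^2)^{-1/2}e^{-s\operatorname{artanh}s},$$
which is the numerator in (3). Hence $\int G_*=\Lambda$.

For $|u|>1$ we have $\rho_*(u)/\rho_*(-u)=e^{2u\chi_*(u)}=(u+1)/(u-1)$. This gives the first identity in (4). By that identity the logarithmic terms cancel in $\phi(\rho_*(u))+\phi(\rho_*(-u))$. What remains is $2-\rho_*(u)-\rho_*(-u)=2G_*(u)$ for $|u|\ne1$. ∎

The profiles $\rho_*(u)$ and $\rho_*(-u)$ will describe the worst local arrangements of the sample. Their role is similar to that of Huber's least favorable pairs [9].

## 3. Approximation property

In this section $\sigma_k/\ell_k\to c\in(0,\infty)$. For $z\in\mathcal R$ and $x\in U$ put
$$S_k(z,x)=\frac1{\log k}\sum_{i\le k}z\Big(\frac{x_i-x}{\sigma_k}\Big),\qquad m_k(z,x)=ch(x)\int_{-x/\sigma_k}^{(1-x)/\sigma_k}z(u)\,du,$$
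$$J(z)=\sup_{\theta\ge0}\int_{\mathbb R}(1-e^{\theta z}),\qquad\partial_k(R)=\{x\in U:\min(x,1-x)\le R\sigma_k\}.$$

The next lemma is an Erdős–Rényi law of the kind proved by Deheuvels and Mason [10] and by Maumy and Varron [11]. It uses the standard blocking and Poissonization arguments of that theory. We give a proof because we need unbounded supports and the endpoints of $U$.

**Lemma 2.** *Let $z\in\mathcal R$ and $\theta,R>0$. Each of the following holds almost surely.*

(a) *There is a nonrandom $C$ such that, for all large $k$, $\sup_xS_k(|z'|,x)\le C\|z'\|_{\mathcal R}$ simultaneously for all $z'\in\mathcal R$.*

(b) $\limsup_k\sup_{x\in U}[\theta S_k(z,x)-m_k(e^{\theta z}-1,x)]\le1$.

(c) $\sup_{x\in\partial_k(R)}|S_k(z,x)-m_k(z,x)|\to0$.

(d) *If $a\in U$, $ch(a)J(z)\le1$, and $O$ is a neighborhood of $a$ in $U$, then $\liminf_k\sup_{x\in O}S_k(z,x)\ge0$.*

**Proof.** First let $z$ have compact support. Take $(W_k,\beta)=(U,1)$ or $(\partial_k(R),0)$. We show that
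$$\limsup_k\sup_{x\in W_k}[\theta S_k(z,x)-m_k(e^{\theta z}-1,x)]\le\beta\quad\text{(a.s.)}.\tag{5}$$

Fix $\delta\in(0,1/6)$ and put $\bar z(u)=\sup\{z(v):|v-u|<3\delta(1+|u|)\}$. These functions are lower semicontinuous and uniformly bounded, and they have a common compact support. They tend to $z$ almost everywhere as $\delta\to0$.

Consider a block $n\le k\le n'$, where $n=\lceil(1+\delta)^j\rceil$ and $n'=\lceil(1+\delta)^{j+1}\rceil$. Put $\sigma=c\ell_n$. For large $j$ we have $|\sigma/\sigma_k-1|\le2\delta$ throughout the block. The union of the sets $W_k$ over the block has a $\delta\sigma$-net in $U$ with $O(n^\beta)$ points. If $x\in W_k$ is within $\delta\sigma$ of the net point $\xi$, then
$$(\log k)S_k(z,x)\le T_\xi:=\sum_{i\le n}\bar z\Big(\frac{x_i-\xi}\sigma\Big)+\sum_{n<i\le n'}\Big|\bar z\Big(\frac{x_i-\xi}\sigma\Big)\Big|.$$
Use independence, $\log y\le y-1$, the uniform continuity of $h$ and dominated convergence. They give, uniformly in these $k,x,\xi$,
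$$\log\mathbb Ee^{\theta T_\xi}\le\big[m_k(e^{\theta z}-1,x)+\gamma(\delta)+o(1)\big]\log n,$$
where $\gamma(\delta)\to0$ as $\delta\to0$. By Markov's inequality, outside an event of probability $O(n^{-\delta})$, all net points satisfy
$$\theta T_\xi\le\log\mathbb Ee^{\theta T_\xi}+(\beta+\delta)\log n.$$
These probabilities are summable in $j$. The Borel–Cantelli lemma, followed by $\delta\to0$, proves (5).

With $z=1_{[-1,1]}$, (5) shows that eventually every interval of length $\sigma_k$ contains at most $C\log k$ sample points. This is (a). Since $\|z-z1_{[-L,L]}\|_{\mathcal R}\to0$ as $L\to\infty$, (a) extends (5) to all $z\in\mathcal R$. The case $\beta=1$ is (b). For (c), apply the case $\beta=0$ to $\pm z$, divide by $\theta$, and let $\theta\to0$.

For (d), fix $\varepsilon>0$ and put $\lambda=ch(a)$. The concave function $-\varepsilon\theta+\lambda\int(1-e^{\theta z})$ vanishes at $0$ and is at most $1-\varepsilon\theta$. So its maximum on $[0,2/\varepsilon]$ is less than $1$, and it is negative at $2/\varepsilon$. Both facts persist for $\tilde z=z1_{[-L,L]}$ with $L$ large. By concavity,
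$$q:=\sup_{\theta\ge0}\Big[-\varepsilon\theta+\lambda\int(1-e^{\theta\tilde z})\Big]<1.$$
We may also assume $C\|z-\tilde z\|_{\mathcal R}<\varepsilon$.

Choose $\lfloor k/\log^3k\rfloor$ disjoint intervals $[\xi-L\sigma_k,\xi+L\sigma_k]\subset U$, all within distance $o(1)$ of $a$. Replace the number of sample points by an independent Poisson variable of mean $k$. The sums $Y_\xi=S_k(\tilde z,\xi)$ then become independent. For every real $\theta$, uniformly in $\xi$,
$$\frac1{\log k}\log\mathbb Ee^{\theta(\log k)Y_\xi}\to\Psi(\theta):=\lambda\int(e^{\theta\tilde z}-1).$$
Since $\Psi$ is finite and differentiable, the Gärtner–Ellis theorem [12, Theorem 2.3.6] gives the large deviation lower bound on open sets, with speed $\log k$ and rate the Legendre transform $\Psi^*$. Here $\inf_{y\ge-\varepsilon}\Psi^*(y)=q$, so
$$\min_\xi\mathbb P(Y_\xi>-2\varepsilon)\ge k^{-q-o(1)}.$$
Thus the event that all $Y_\xi\le-2\varepsilon$ has probability at most $\exp(-k^{1-q-o(1)})$. Conditioning the Poisson variable to equal $k$ multiplies this bound by $O(\sqrt k)$. By Borel–Cantelli and (a), eventually $\sup_OS_k(z,\cdot)\ge-3\varepsilon$. ∎

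The completeness of the fuzzy partition, which is assumed in [1], now follows from (K).

**Theorem 3.** *Assume (K). There are constants $d,C>0$ such that, almost surely, for all large $k$,*
$$\inf_{x\in U}S_k(\chi,x)\ge d,\qquad e_k(f)\le C\omega(f,\ell_k)\quad\text{for all }f\in C(U).$$

**Proof.** Choose $\theta,R$ with $c(\min h)\int_{-R}^R(1-e^{-\theta\chi})>1$. Lemma 2(b) with $z=-\chi$ bounds $S_k(\chi,\cdot)$ away from zero off $\partial_k(R)$. On $\partial_k(R)$, Lemma 2(c) gives $S_k(\chi,x)\ge\frac c2(\min h)\int\chi-o(1)$.

The second assertion follows from the first, Lemma 2(a), and the inequality $|f(x+\sigma_ku)-f(x)|\le(1+|u|)\omega(f,\sigma_k)$. ∎

## 4. The exact uniform approximation rates

We estimate the error by two methods.

1. The first applies Lemma 2 to a fixed kernel and gives the exact limit (Theorem 4).
2. The second changes the law of the sample and gives a lower bound for all membership functions (Theorem 5).

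Theorem 7 shows that the two methods lead to the same constant.

For an admissible $\chi$, put $z_t(u)=(u-t)\chi(u)$ and
$$\tau_\chi(\lambda)=\inf\{t\ge0:\lambda J(z_t)>1\},\qquad b_\chi=\frac{\int|u|\chi(u)\,du}{\int\chi(u)\,du}.$$
The function $J(z_t)$ is nondecreasing in $t$, and $\int(1-e^{z_t})\uparrow|\{\chi>0\}|$ as $t\to\infty$. Hence $\tau_\chi(ch(x))$ is bounded on $U$ under (K).

**Theorem 4.** *Assume (K) and let $f\in C^1(U)$. Then, almost surely,*
$$\lim_{k\to\infty}\frac{e_k(f)}{\ell_k}=c\max\Big\{\sup_{x\in U}|f'(x)|\,\tau_\chi(ch(x)),\ b_\chi|f'(0)|,\ b_\chi|f'(1)|\Big\}.\tag{6}$$

**Proof.** Put $M_k(x)=S_k(u\chi,x)/S_k(\chi,x)$. We have
$$|f(x+\sigma_ku)-f(x)-\sigma_kuf'(x)|\le\sigma_k|u|\,\omega(f',\sigma_k|u|).$$
The $\mathcal R$-norm of $|u|\chi(u)\omega(f',\sigma_k|u|)$ tends to zero by dominated convergence. So Lemma 2(a) and Theorem 3 give, uniformly on $U$,
$$\frac{F_k(x)-f(x)}{\sigma_k}=f'(x)M_k(x)+o(1),\qquad M_k(x)-t=\frac{S_k(z_t,x)}{S_k(\chi,x)}.\tag{7}$$

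Fix $a\in U$ and $t>\tau_\chi(ch(a))$. Choose $\theta>0$ with $ch(a)\int(1-e^{\theta z_t})>1$. There are $\varepsilon,R>0$ and a neighborhood $O$ of $a$ such that
$$m_k(e^{\theta z_t}-1,x)\le-1-\varepsilon\quad\text{on }O\setminus\partial_k(R).$$
By Lemma 2(b) and (7), eventually $M_k<t$ on this set. The same argument with $z_t(-u)$ gives $M_k>-t$.

Near the left endpoint, Lemma 2(c) and the evenness of $\chi$ give, uniformly for $0\le s\le R$,
$$M_k(s\sigma_k)=\frac{\int_s^\infty u\chi(u)\,du}{\int_{-s}^\infty\chi(u)\,du}+o(1).$$
The quotient lies in $[0,b_\chi]$ and equals $b_\chi$ at $s=0$. The right endpoint is symmetric. Covering $U$ by finitely many small neighborhoods $O$ proves the upper bound in (6). The points $x=0,1$ give the two endpoint terms of the lower bound.

Finally, let $0\le t<\tau_\chi(ch(a))$, so that $ch(a)J(z_t)\le1$. Lemma 2(d), Theorem 3 and (7) give $\liminf_k\sup_OM_k\ge t$ for every neighborhood $O$ of $a$. Countably many choices of $a,t,O$ give the remaining term of the lower bound. ∎

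The second method uses no symmetry, decay or regularity of the membership functions.

**Theorem 5.** *For every family $(K_k)$ in (1) and every $f\in C(U)$,*
$$\limsup_{k\to\infty}\frac{e_k(f)}{\ell_k}\ge\kappa(\max f-\min f)\quad\text{(a.s.)}.\tag{8}$$
*If the family is local, then*
$$\limsup_{k\to\infty}\frac{e_k(f)}{\ell_k}\ge\kappa\sup_{a<b}\frac{|f(b)-f(a)|}{H(b)-H(a)}\quad\text{(a.s.)}.\tag{9}$$
*The supremum may be infinite. For $f\in C^1(U)$ it equals $\|f'/h\|_\infty$.*

To treat both cases together, fix closed intervals $I\subset V\subset U$ and $p\in(0,1]$ with the following property.

**(L)** For all large $k$ and each $x\in I$, there are $w_0\ge0$ and a Borel set $B\subset V$ with $H(B)\ge p$ such that $K_k(x,\cdot)\ge w_0$ on $B$ and $K_k(x,\cdot)\le w_0$ on $U\setminus V$.

Given $\Lambda'>\Lambda$, put $A=1+2/p$. Choose $\eta\in(0,1)$ and $R\ge2A$ with $\Lambda+2\eta+2A^2/R<\Lambda'$. Define
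$$\rho(v)=\begin{cases}0,&|v|\le1+\eta,\\ \rho_*(v),&1+\eta<|v|\le R,\\ 1+A/v,&|v|>R.\end{cases}$$
On $\{|v|>1+\eta\}$ this function lies between two positive constants, and $|\rho(v)-1|\le C/(1+|v|)$ everywhere. From (4) and $\phi(r)\le(r-1)^2$ we obtain
$$\int\phi(\rho)<\Lambda',\qquad(v-1)\rho(v)-(v+1)\rho(-v)=\frac4p\,1_{\{|v|>R\}}.\tag{10}$$

**Lemma 6.** *Assume (L). Let $f\in C(U)$, $t_k>0$, $C_0>0$ and $0<q<q'$. Suppose that for every large $k$ there are $N\ge k^{q'}$ points $\xi_1,\dots,\xi_N\in I$ such that, with $v_j(u)=(f(u)-f(\xi_j))/t_k$:*

(i) *$|f(\xi_j)|\ge t_k$, and $|f(\xi_j)-f(\xi_l)|\ge t_k\log^2k$ for $j\ne l$;*

(ii) *$H(V\cap\{|v_j|\le s\})\le C_0s\ell_k$ for $1\le s\le k^{2/3}$;*

(iii) *$\int_V\phi(\rho(\pm v_j))\,dH\le q\ell_k$ for both signs.*

*Then, almost surely, $e_k(f)\ge t_k$ for infinitely many $k$.*

**Proof.** Throughout, $k$ is large and constants do not depend on $k,j,l$.

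*Step 1: the changed laws.* Let $g_j^\pm=\rho(\pm v_j)$ on $V$ and $g_j^\pm=1$ off $V$. Put
$$a_j=(1+|v_j|)^{-1}1_{V\cap\{|v_j|\le k^{2/3}\}},$$
so that $|g_j^\pm-1|\le C(a_j+k^{-2/3})$. Summing (ii) over dyadic ranges gives $\int a_j\,dH\le C\ell_k\log k$ and $\int a_j^2\,dH\le C\ell_k$. By (i), $a_ja_l\le2(a_j+a_l)/\log^2k$ for $j\ne l$. Hence, for any signs and $j\neq l$,
$$\int|g_j-1|\,dH\le Ck^{-2/3},\quad\int(g_j-1)^2dH\le C\ell_k,\quad\int|g_j-1||g_l-1|\,dH\le\frac Ck.\tag{11}$$
Let $Q_j^\pm$ be the probability measure proportional to $g_j^\pm\,dH$.

*Step 2: one of the two laws produces an error.* We claim that there is $c_0>0$ such that, for each $j$ and at least one sign,
$$(Q_j^\pm)^{\otimes k}\{|F_k(\xi_j)-f(\xi_j)|\ge t_k\}\ge c_0.\tag{12}$$

Drop the index $j$, and take $B,w_0$ from (L) at $x=\xi$. Put
$$w=K_k(\xi,\cdot),\qquad\zeta=w(1+|v|),\qquad\Omega=\{|v|>1+\eta\},\qquad B'=B\cap\{|v|>R\}.$$
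By (ii), $H(B')\ge p/2+1/k$. Since $H$ has no atoms, there are $T\subset\Omega$ and $\zeta_0\in[0,\infty)$ such that
$$H(T)=1/k,\qquad\zeta\ge\zeta_0\text{ on }T,\qquad\zeta\le\zeta_0\text{ on }\Omega\setminus T.$$
The set $B'\setminus T$ is nonempty, so $\zeta_0\ge(1+R)w_0\ge3w_0$. The set $V\setminus\Omega$ is $Q^\pm$-null, and $\zeta\le3w_0$ outside $V\cup\Omega$. Thus $\zeta\le\zeta_0$ holds $Q^\pm$-almost everywhere off $T$. Also, $kQ^\pm(T)$ lies between two positive constants.

Suppose $\zeta_0=0$. With probability bounded below, the sample avoids $T$. Then no rule fires at $\xi$, and the error is $|f(\xi)|\ge t_k$.

Otherwise rescale $w$ and $w_0$ so that $\zeta_0=1$. Define $\bar w=w$ off $T$ and $\bar w=1/(1+|v|)$ on $T$, so that $\bar w\le w$. The functions $Z^\pm=\bar w(\pm v-1)$ satisfy $|Z^\pm|\le1$ almost everywhere for $Q^\pm$. By (10),
$$\int Z^+g^+dH+\int Z^-g^-dH=\frac4p\int_{V\cap\{|v|>R\}}\bar w\,dH-2\int_{U\setminus V}\bar w\,dH\ge\frac4p\,w_0H(B'\setminus T)-2w_0\ge0.$$
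So one of the two integrals on the left is nonnegative. Replacing $f$ by $-f$ exchanges them, so we may assume it is the first. Write $Z=Z^+$ and $Q=Q^+$.

Split $T$ into $T_+$ and $T_-$ according to the sign of $v$. Then $Z\ge\eta/3$ on $T_+$ and $Z=-1$ on $T_-$. Condition on the event that the sample avoids $T_-$. This event has probability bounded below, and the points remain independent and identically distributed.

Let $\mu$ and $s^2$ be the conditional mean and variance of $S=\sum_iZ(x_i)$. In the rest of this step, expectations and probabilities are conditional. Since $\int Z\,dQ\ge0$ and $|Z|\le1$,
$$\mu\ge kQ(T_-),\qquad s^2+\mu\ge k\,\mathbb EZ^2\ge\frac{\eta^2}9\,kQ(T_+).$$
Hence $\mathbb ES^2=\mu^2+s^2$ is bounded below by a positive constant. Consequently
$$\mathbb ES^4\le8(\mu^4+3s^4+4s^2)\le C(\mathbb ES^2)^2.$$
We apply the fourth moment method (cf. [13]). As $\mu\ge0$, Hölder's inequality gives
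$$\mathbb ES^+\ge\tfrac12\mathbb E|S|\ge\tfrac12(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(S>0)\ge(\mathbb ES^+)^2/\mathbb ES^2\ge1/(4C)$.

If the sample avoids $T_-$ and $S>0$, then $\sum_iw(x_i)(v(x_i)-1)\ge S>0$. This means $F_k(\xi)-f(\xi)>t_k$, and (12) follows.

*Step 3: return to the original law.* We use the truncated second moment argument for mixtures, familiar from signal detection [14]. For each $j$ fix a sign for which (12) holds. Put
$$\gamma_j=\int g_j\,dH,\qquad\mathbb Q_j=Q_j^{\otimes k},\qquad L_j=\prod_{i\le k}\frac{g_j(x_i)}{\gamma_j}.$$
By (iii) and (11), the mean of $\log L_j$ under $\mathbb Q_j$ is
$$\frac k{\gamma_j}\Big[\int\phi(g_j)\,dH-\phi(\gamma_j)\Big]\le(q+o(1))\log k.$$
Its variance is $O(\log k)$, by (11) and $r\log^2r\le(r-1)^2$. Chebyshev's inequality gives $\max_j\mathbb Q_j(L_j>N)\to0$. For $l\ne j$, (11) also gives
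$$\int L_l\,d\mathbb Q_j=\Big(1+\frac{\operatorname{Cov}_H(g_j,g_l)}{\gamma_j\gamma_l}\Big)^k\le C_1.$$

Put $L=N^{-1}\sum_lL_l$ and $D=1+4C_1/c_0$. Markov's inequality, applied to the terms with $l\ne j$, yields $\mathbb Q_j(L>D)\le c_0/4+o(1)\le c_0/2$. Let $\mathcal A_k$ be the union over $j$ of the events in (12). Under the original law,
$$D\,\mathbb P(\mathcal A_k)\ge\mathbb E\big[L\,1_{\mathcal A_k\cap\{L\le D\}}\big]=\frac1N\sum_j\mathbb Q_j(\mathcal A_k\cap\{L\le D\})\ge\frac{c_0}2.$$
So $\mathcal A_k$ occurs infinitely often with positive probability. This event is invariant under finite permutations of $x_1,x_2,\dots$. By the Hewitt–Savage zero–one law, its probability is one. ∎

**Proof of Theorem 5.** Assume (L), and suppose that the interval $f(I)$ has length $\Delta>0$. Let $\nu$ be the image under $f$ of the restriction of $H$ to $V$, and let $\Phi$ be its distribution function. Since $\int\Phi'\le H(V)$, the set
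$$Y=\{y\in f(I)\setminus\{0\}:\Phi'(y)\text{ exists and }\Phi'(y)\le H(V)/\Delta\}$$
has positive Lebesgue measure.

For $y\in Y$ we have $\sup_{r>0}\nu([y-r,y+r])/r<\infty$. Also, $t^{-1}\nu(y+tE)\to\Phi'(y)|E|$ as $t\downarrow0$, for every bounded interval $E$. The function $\phi\circ\rho$ is bounded, piecewise continuous and $O(v^{-2})$ at infinity. Therefore
$$\frac1t\int\phi\Big(\rho\Big(\pm\frac{y'-y}t\Big)\Big)\,d\nu(y')\to\Phi'(y)\int\phi(\rho).$$

Take $t_k=\Delta\ell_k/(\Lambda'H(V))$, and choose $q,q'$ with $\int\phi(\rho)/\Lambda'<q<q'<1$. Each $y\in Y$ then satisfies, for some integer $n$, the following three conditions:

- $|y|\ge1/n$;
- $\nu([y-r,y+r])\le nr$ for all $r>0$;
- inequality (iii) holds at the level $f(\xi_j)=y$ for all $k\ge n$.

One value of $n$ therefore works on a set of positive outer measure. A maximal $t_k\log^2k$-separated subset of that set has at least a constant times $k/\log^3k$ elements. Choose a preimage in $I$ for each of them. These points satisfy (i)–(iii), so Lemma 6 and $\Lambda'\downarrow\Lambda$ give
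$$\limsup_k\frac{e_k(f)}{\ell_k}\ge\frac{\kappa\Delta}{H(V)}\quad\text{(a.s.)}.$$

Condition (L) always holds with $I=V=B=U$ and $w_0=0$. This proves (8).

For a local family, (L) holds with $I=[a,b]$ and $V=[a-r,b+r]\cap U$: take $B=[x-r',x+r']\cap U$ and $w_0=\inf_BK_k(x,\cdot)$. Letting $r\downarrow0$ and taking the supremum over rational $a<b$ proves (9). ∎

We now identify the best shape. For $M>1$ put
$$\chi_{[M]}(u)=\min\{1,\chi_*(u)/M\}\,1_{\{|u|\le M\}}.$$
This is an admissible kernel. It is the membership function of a normal convex fuzzy set.

**Theorem 7.**

(a) *For every $c>\kappa$ there is $M$, depending only on $c$, such that the local family*
$$K_k(x,u)=\chi_{[M]}\Big(\frac{H(x)-H(u)}{c\ell_k}\Big)$$
*satisfies, for each $f\in C^1(U)$,*
$$\kappa\|f'/h\|_\infty\le\lim_{k\to\infty}\frac{e_k(f)}{\ell_k}\le c\|f'/h\|_\infty\quad\text{(a.s.)}.$$
*For $h\equiv1$ this is a kernel system (2). The constant $\kappa$ cannot be increased in (8) or (9).*

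(b) *Let $h\equiv1$ and let $f\in C^1(U)$ be nonconstant. Suppose that the pairs $(\chi_n,c_n)$ satisfy (K) and that their limits (6) tend to $\kappa\|f'\|_\infty$. Then, along a subsequence, there are $a_n,t_n>0$ with $a_n\chi_n(t_nu)\to\chi_*(u)$ for almost every $u$.*

(c) *There is an absolute constant $\kappa'>\kappa$ such that, for $h\equiv1$, $f\in C^1(U)$ and every system satisfying (K) with a log-concave kernel, the limit (6) is at least $\kappa'\|f'\|_\infty$.*

**Proof.** For $t>0$, scaling and the evenness of $\chi$ give
$$J(z_t)=t\sup_{a\ge0}\int G(u,a\chi(tu))\,du\le\Lambda t.\tag{13}$$
In particular, $c\,\tau_\chi(c)\ge\kappa$.

(a) First let $h\equiv1$ and $\chi=\chi_{[M]}$. By (13), Lemma 1 and monotone convergence,
$$J(z_1)\ge\int_{-M}^MG(u,\min\{M,\chi_*(u)\})\,du\to\Lambda\qquad(M\to\infty).$$
Since $c\Lambda>1$, we get $\tau_\chi(c)\le1$ for large $M$. Also, $\int\chi\ge2$ and
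$$\int|u|\chi\le1+\frac2M\int_1^Mu\chi_*(u)\,du=1+O\Big(\frac{\log M}M\Big).$$
So $b_\chi\le1$ for large $M$, and (K) holds once $2cM>1$. Theorem 4 gives the existence of the limit and the upper bound. Theorem 5 gives the lower bound.

For general $h$, apply this to the uniform sample $H(x_i)$ and the function $f\circ H^{-1}$, whose derivative has norm $\|f'/h\|_\infty$. The choice $f=H$ shows that (8) and (9) are sharp.

(b) Put $\tau_n=\tau_{\chi_n}(c_n)$. By (6) and (13), $c_n\tau_n\to\kappa$. Let $t_n=(1+1/n)\tau_n$. By the definition of $\tau_n$ and (13), there is $a_n>0$ with
$$\int G(u,a_n\chi_n(t_nu))\,du>\frac1{c_nt_n}\to\Lambda.$$
So the nonnegative functions $G_*(u)-G(u,a_n\chi_n(t_nu))$ tend to zero in $L^1$, and almost everywhere along a subsequence. The strict monotonicity in Lemma 1 forces $a_n\chi_n(t_nu)\to\chi_*(u)$ almost everywhere.

(c) Let $\kappa'$ be the infimum of $c\,\tau_\chi(c)$ over pairs satisfying (K) with $\chi$ log-concave. If $\kappa'=\kappa$, the argument in (b) makes $\chi_*$ an almost everywhere limit of log-concave functions. Being continuous on $(1,\infty)$, it would be log-concave there. This is impossible, since $\chi_*(u)\sim u^{-2}$ as $u\to\infty$. ∎

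The saturation problem for kernel systems can now be answered.

**Corollary 8.** *Assume (K), with $\chi$ compactly supported or nonincreasing on $[0,\infty)$, and let $f\in C(U)$. Then $e_k(f)=o(\ell_k)$ almost surely if and only if $f$ is constant. Moreover, $e_k(f)=O(\ell_k)$ almost surely if and only if $f$ is Lipschitz continuous.*

**Proof.** The family is local. Apply Theorems 3 and 5. ∎

The next corollary replaces the rate $\ell_k^{\alpha/(2+2\alpha)}$ of [1, Corollary 7] by the exact orders.

**Corollary 9.** *Assume (K) and let $f\in\mathrm{Lip}^*(\alpha)$. Then, almost surely,*
$$e_k(f)=\begin{cases}O\big((\log k/k)^\alpha\big),&0<\alpha<1,\\ O(\log^2k/k),&\alpha=1,\\ O(\log k/k),&1<\alpha\le2.\end{cases}$$
*No family $(K_k)$ allows $O$ to be replaced by $o$, in the following sense. For $\alpha>1$ this fails for every nonconstant $f$. For $\alpha=1$ it fails for $f_0(x)=x\log(e/x)$. For $\alpha<1$ it fails for the supremum of $e_k(f)$ over all $f$ with $\omega(f,\delta)\le\delta^\alpha$.*

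**Proof.** By Marchaud's inequality [15, Chapter 2], $\omega(f,\delta)$ is $O(\delta^\alpha)$, $O(\delta\log(1/\delta))$ and $O(\delta)$ in the three cases. Theorem 3 gives the upper bounds, and (8) gives the lower bound for $\alpha>1$.

For $\alpha<1$, take $f(x)=\min_{i\le k}|x-x_i|^\alpha$, so that $F_k=0$. The largest gap of the uniform sample $H(x_i)$ is $(1+o(1))\ell_k$ almost surely [7]. This gives the lower bound.

The function $f_0$, with $f_0(0)=0$, has second differences bounded by $2\delta\log2$, so it lies in $\mathrm{Lip}^*(1)$. Since $f_0(x)\ge x$ and $f_0'(x)=\log(1/x)$, the law of $f_0(x_1)$ has density at most $4\|h\|_\infty/\log k$ on $[0,k^{-1/4}]$.

Apply Lemma 6 with $I=V=U$, $\Lambda'=\Lambda+1$ and $t_k=\varepsilon\ell_k\log k$. Choose $\lceil k^{1/3}\rceil$ equally spaced levels $f_0(\xi_j)$ across $[k^{-1/2},2k^{-1/2}]$. For large $k$, condition (i) holds, and $|v_j|\le k^{2/3}$ implies $f_0\le k^{-1/4}$. The density bound therefore gives (ii). It also bounds the integral in (iii) by
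$$4\|h\|_\infty\varepsilon\Lambda'\ell_k+O(k^{-4/3}),$$
which is at most $\ell_k/4$ for small fixed $\varepsilon$. Lemma 6, with $q=1/4$ and $q'=1/3$, gives $e_k(f_0)\ge\varepsilon\log^2k/k$ infinitely often. ∎

## 5. Examples

In this section $h\equiv1$. Decimal values are approximate and are not used in any proof.

**Example 1.** Evaluating (3) gives $\Lambda\approx2.98$ and $\kappa\approx0.335$. For $f(x)=x$, the error of the nearest-neighbor rule is at least half the largest gap, so its constant is at least $1/2$. The sets $\chi_{[M]}$ reduce this by about one third, with the same centers and the same then-parts.

**Example 2.** The triangular, Gaussian, parabolic, Laplace, spline and trapezoidal kernels of [1, Example 1] are admissible, nonincreasing on $[0,\infty)$ and log-concave. Under (K), Theorem 4 gives their exact errors for $C^1$ functions, and Corollary 8 gives their saturation class. By Theorem 7(c), no choice of $c$ in (K) brings their constants down to $\kappa$.

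**Example 3.** A simpler shape is nearly optimal. Let $\chi=1$ on $[-1,1]$, $\chi(u)=1/(Mu^2)$ for $1<|u|\le M$, and $\chi=0$ otherwise. The upper bound in Theorem 7(a) holds for this kernel, with the same proof, whenever $c>1/\Lambda_0$, where
$$\Lambda_0=2+2\int_0^1\frac{1-e^{-s^2}\cosh s}{s^2}\,ds\approx2.96.$$
The constant $1/\Lambda_0\approx0.338$ is within one percent of $\kappa$. The inequality $e^{-s^2}\cosh s\le1-s^2/2+s^4/8$ also gives the rigorous bound $\kappa\le1/\Lambda_0\le12/35$.

**Example 4.** The upper limit in (8) cannot be replaced by a lower limit. Let $f$ be $0$ on $[0,\frac13]$, $1$ on $[\frac23,1]$ and linear in between. Put
$$K_k(x,u)=(1-f(x))1_{[0,1/3]}(u)+f(x)1_{[2/3,1]}(u).$$
Then $F_k=f$ whenever the two outer intervals contain the same positive number of sample points. The difference of these two counts is a recurrent random walk, so this happens infinitely often, almost surely.

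## 6. Conclusion

For single-input center-average systems on random exact data with a continuous positive density, $\log k/k$ is the best almost sure uniform rate for nonconstant continuous functions. For $C^1$ functions and local membership functions, the infimum of the asymptotic constants is $\kappa\|f'/h\|_\infty$, and truncations of $\chi_*$ approach it. Under (K), formula (6) gives the constant of each individual kernel.

The lower bounds assume that the then-parts are the observed values and that each membership function depends on the sample only through its own center. They do not cover systems tuned on the whole sample. Systems with several inputs are not treated here.

## References

1. H. V. Long, "A note on the rates of uniform approximation of fuzzy systems", *International Journal of Computational Intelligence Systems*, **4** (2011).
2. S. Mitaim and B. Kosko, "The shape of fuzzy sets in adaptive function approximation", *IEEE Transactions on Fuzzy Systems*, **9**, 637–656 (2001).
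3. W. Gao, L. Hu, X. Sun and X. Zhou, "Quasi-interpolation with random sampling centers", arXiv:2512.19988 (2025).
4. E. Bae and W. Polonik, "Kernel smoothing on manifolds", arXiv:2601.16777 (2026).
5. S. Senger, X. Sun and Z. Wu, "Optimal order Jackson type inequality for scaled Shepard approximation", arXiv:1702.04764 (2017).
6. B. Della Vecchia, G. Mastroianni and V. Totik, "Saturation of the Shepard operators", *Approximation Theory and its Applications*, **6** (1990).
7. L. Devroye, "Laws of the iterated logarithm for order statistics of uniform spacings", *Annals of Probability*, **9**, 860–867 (1981).
8. B. Bauer, L. Devroye, M. Kohler, A. Krzyżak and H. Walk, "Nonparametric estimation of a function from noiseless observations at random points", *Journal of Multivariate Analysis*, **160** (2017).
9. P. J. Huber, "Robust confidence limits", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **10**, 269–278 (1968).
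10. P. Deheuvels and D. M. Mason, "Functional laws of the iterated logarithm for the increments of empirical and quantile processes", *Annals of Probability*, **20**, 1248–1287 (1992).
11. M. Maumy and D. Varron, "Non standard functional limit laws for the increments of the compound empirical distribution function", arXiv:1201.5528.
12. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
13. B. Berger, "The fourth moment method", *SIAM Journal on Computing*, **26**, 1188–1207 (1997).
14. Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.
15. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
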